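# Robust Stackelberg Null Controllability of Stochastic KS–KdV and Heat Equations with One Localized Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust Stackelberg null controllability of the linear stochastic Kuramoto–Sivashinsky–Korteweg–de Vries (KS–KdV) equation with bounded adapted zero-order coefficients. The known result uses two leaders, one of which acts in the diffusion on the whole domain. We prove that one localized leader in the drift is enough, provided that its region meets an observation region of the follower and that the robust cost is uniformly concave in the disturbances. If the second derivative of the state is tracked, we also require that it be tracked on finitely many intervals and that the diffusion disturbance be sufficiently penalized. We prove the analogous theorem for the stochastic heat equation in any dimension. There the conclusion can fail when the diffusion disturbance is absent, so the worst-case disturbance takes over the role of the missing control. The main tool is a Carleman estimate for a forward–backward pair in which only the difference of the two martingale integrands appears on the right-hand side. It rests on a skew-adjoint realization of the Itô time derivative.

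## 1. Introduction

The KS–KdV equation
$$y_t+k\,y_{xx}+y_{xxx}+\eta\,y_{xxxx}+y\,y_x=0,\qquad k,\eta>0,$$
goes back to Benney's work on liquid films [3]. It combines long-wave instability, dispersion and short-wave dissipation. Elgrou, Oukdach and Rhandi [6] introduced a hierarchical control problem for its linear stochastic version. A follower tracks prescribed targets against worst-case disturbances, while two leaders bring the state to rest. The second leader acts in the diffusion at every point of the domain, and is present for technical reasons. They asked whether it can be dropped, and whether the observation regions of the follower may coincide. This paper addresses both questions.

Let $T>0$, and let $\{\mathcal F_t\}$ be the augmented natural filtration of a real Brownian motion $W$. Set $H=L^2(0,1)$, with norm $\|\cdot\|$, and $V=H^2_0(0,1)$, with $\|u\|_V=\|u_{xx}\|$. We write $\partial=\partial_x$. The norm and inner product of $L^2(E)$ are $\|\cdot\|_E$ and $\langle\cdot,\cdot\rangle_E$, and $\langle\cdot,\cdot\rangle$ also denotes the duality between $V'$ and $V$. The space of square integrable, progressively measurable $X$-valued processes on $(0,T)$ is $\mathbb L^2(X)$.

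Let $\mathcal O,\mathcal D,\mathcal O_d^0,\mathcal O_d^1,\mathcal O_d^2$ be open subsets of $(0,1)$, some of which may be empty, and put $\chi_j=\chi_{\mathcal O_d^j}$. We consider
$$
\begin{cases}
dy+(k y_{xx}+y_{xxx}+\eta y_{xxxx})\,dt=(ay+f\chi_{\mathcal O}+v\chi_{\mathcal D}+\psi_1)\,dt+(by+\psi_2)\,dW,\\
y=y_x=0\ \text{ at } x=0,1,\qquad y(0)=y_0\in H,
\end{cases}\tag{1.1}
$$
where $a,b\in L^\infty_{\mathcal F}(0,T;L^\infty(0,1))$. Here $f\in\mathbb L^2(L^2(\mathcal O))$ is the only leader, $v\in\mathbb L^2(L^2(\mathcal D))$ is the follower, and $\psi_1,\psi_2\in\mathbb L^2(H)$ are the disturbances. Given targets $y_d^j\in\mathbb L^2(L^2(\mathcal O_d^j))$, the robust cost is
$$
\mathcal J_r=\frac12\,\mathbb E\int_0^T\Big(\sum_{j=0}^2\|\partial^jy-y_d^j\|_{\mathcal O_d^j}^2+\beta\|v\|_{\mathcal D}^2-\delta_1\|\psi_1\|^2-\delta_2\|\psi_2\|^2\Big)dt,\tag{1.2}
$$
with $\beta,\delta_1,\delta_2>0$. We allow $\delta_1=\infty$, meaning that $\psi_1$ is absent. The parameter $\delta_2$ is always finite.

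For each $f$, the follower and the disturbances play a saddle point $(\psi_1^\star,\psi_2^\star,v^\star)$ of $\mathcal J_r$, where $v$ minimizes and $(\psi_1,\psi_2)$ maximizes. We denote the resulting state by $y^f$. The leader seeks $y^f(T)=0$ with least norm.

We make two assumptions. The first is geometric:
$$\mathcal O\cap(\mathcal O_d^0\cup\mathcal O_d^1\cup\mathcal O_d^2)\ne\emptyset.\tag{1.3}$$
The second is the uniform concavity of $\mathcal J_r$ in the disturbances: for some $\vartheta<1$, all solutions of (1.1) with $y_0=0$ and $f=v=0$ satisfy
$$
\mathbb E\int_0^T\sum_j\|\partial^jy\|^2_{\mathcal O_d^j}\,dt\le\vartheta\,\mathbb E\int_0^T(\delta_1\|\psi_1\|^2+\delta_2\|\psi_2\|^2)\,dt.\tag{1.4}
$$
By the energy estimate, (1.4) holds for all large $\delta_1,\delta_2$.

**Theorem 1.1 (One leader for the KS–KdV equation).** *Let $\mathcal O_d^2$ be a union of $N\ge0$ open intervals. There is $\delta_*=\delta_*(\eta,N)$, equal to zero if $N=0$, with the following property. Assume (1.3), (1.4) and $\delta_2>\delta_*$, and let $\beta>0$ be arbitrary. Then the saddle point exists and is unique for every $f$, and the following statements hold.*

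*(i) There is $C_T>0$, independent of $y_0$ and of the targets, such that, with $\rho(t)=e^{C_T/(T-t)}$, whenever the right-hand side of (1.5) is finite there is a unique leader $\widehat f$ of least norm with $y^{\widehat f}(T)=0$ a.s. It satisfies*
$$
\mathbb E\int_0^T\|\widehat f\|_{\mathcal O}^2\,dt\le C_T\Big(\|y_0\|^2+\mathbb E\int_0^T\rho^2\sum_j\|y_d^j\|^2_{\mathcal O_d^j}\,dt\Big).\tag{1.5}
$$

*(ii) For arbitrary $y_0$ and targets, the states $y^f(T)$ are dense in $L^2_{\mathcal F_T}(\Omega;H)$.*

The method is not confined to one dimension. Let $G\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, let $\mathcal O,\mathcal D,\mathcal O_d^0\subset G$ be open, and let $a,b\in L^\infty_{\mathcal F}(0,T;L^\infty(G))$. Consider
$$
dy-\Delta y\,dt=(ay+f\chi_{\mathcal O}+v\chi_{\mathcal D}+\psi_1)\,dt+(by+\psi_2)\,dW,\qquad y|_{\partial G}=0,\quad y(0)=y_0,\tag{1.6}
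$$
and keep only $j=0$ in the sums in (1.2), (1.4) and (1.5).

**Theorem 1.2 (One leader for the heat equation).** *Assume $\mathcal O\cap\mathcal O_d^0\neq\emptyset$ and (1.4), and let $\beta>0$. Then the conclusions of Theorem 1.1 hold for (1.6), with $H=L^2(G)$ and $\rho(t)=e^{C_T/(T-t)^2}$.*

This theorem is false without $\psi_2$. Take $G=(0,10)$, $a=0$, and $b\in C_c^\infty(6,7)$ with $0\le b\le1$ and $b=1$ on $(25/4,27/4)$. Let $y_0\in C_c^\infty(25/4,27/4)$ be nonnegative and nonzero. Huang and Liu [12, Theorem 1] proved that, without disturbances, no square integrable adapted drift control supported in $(1,2)$ brings $y_0$ to zero at any time. Together with Theorem 1.2, this gives the following.

**Corollary 1.1 (The disturbance restores controllability).** *In this example, let $\mathcal O,\mathcal D\subset(1,2)$, $\mathcal O\cap\mathcal O_d^0\ne\emptyset$, $y_d^0=0$ and $\delta_1=\infty$. If $\psi_2$ is removed from (1.6), no pair $(f,v)$ gives $y(T)=0$ a.s. If $\psi_2$ is present, then for every sufficiently large finite $\delta_2$ some leader gives $y^f(T)=0$ a.s.*

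Hierarchical control of PDEs originates with Lions [14]; see also [1]. Robust versions were studied in [9] for the heat equation and in [5] for the Kuramoto–Sivashinsky equation. The stochastic results [6, 18] use an additional leader in the diffusion. They inherit it from the controllability theorems of Tang and Zhang [19] and of Gao, Chen and Li [8].

With one localized drift control and no game, the stochastic heat equation is null controllable for noise coefficients independent of $x$ [16]. On the torus, this is also known for analytic noise coefficients [17] and under quantitative conditions on the coupling of Fourier modes [10]. By [12], it fails for general smooth coefficients. Theorems 1.1 and 1.2 ask nothing of $a$ and $b$ beyond boundedness and adaptedness.

The proof starts from the following observation. In the adjoint system, the disturbance $\psi_2$ makes the martingale integrand of the backward equation drive the forward equation as well. On pairs of Itô processes with the same martingale part, the time derivative, taken with opposite signs in the two components, is skew-adjoint. The spectral theorem then replaces it by a number $i\tau$, and the Carleman estimate becomes a deterministic one.

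Combining the Itô corrections of a forward and a backward equation is a classical device for solving forward–backward systems [11], but we have not found this skew-adjoint realization in the literature. Our deterministic estimate uses weights with corners at interfaces, as in [2], and a factorization into first-order operators, as in [13].

**Remark 1.1.** In [6] it is assumed that $\mathcal O\cap\mathcal O_d^0\not\subseteq\mathcal O_d^1\cup\mathcal O_d^2$, that $\mathcal O\cap\mathcal D=\emptyset$, and that $\beta$ is large. None of this is needed here. In particular, the three observation regions may coincide. On the other hand, [6] does not require $\mathcal O_d^2$ to have finitely many components.

**Remark 1.2.** As in [5, 6, 9], the state reaches zero for the saddle-point disturbances. No claim is made for other disturbances.

The following questions are not settled here.

- Can the threshold $\delta_*$ and the restriction on $\mathcal O_d^2$ be removed?
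- What happens with one leader when (1.3) fails, or when the leader acts on the boundary?
- Does Theorem 1.1 extend to the equation with the term $y\,y_x$?

Section 2 reduces the problem to an observability inequality. Section 3 proves the Carleman estimate for forward–backward pairs, and Section 4 applies it to the adjoint system. The theorems are proved in Section 5.

## 2. The Robust Follower Problem: Saddle Point and Adjoint System

We use the standard variational theory of linear forward and backward equations in $V\subset H\subset V'$, including Itô's formula [4, 15]. Set
$$
A=\eta\partial^4+\partial^3+k\partial^2,\qquad B=\frac{\chi_{\mathcal D}}{\beta}-\frac1{\delta_1},\qquad\varepsilon=\frac1{\delta_2},
$$
$$
\mathcal Cu=\sum_{j=0}^2(-1)^j\partial^j(\chi_j\partial^ju),\qquad h=\sum_{j=0}^2(-1)^j\partial^j(\chi_jy_d^j).
$$
The operators $A$ and $\mathcal C$ map $V$ to $V'$. All equations below carry the clamped boundary conditions encoded in $V$. The optimality system is
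$$
\begin{cases}
dy+Ay\,dt=(ay+f\chi_{\mathcal O}-Bz)\,dt+(by+\varepsilon Z)\,dW,& y(0)=y_0,\\
dz-A^*z\,dt=(-az-bZ-\mathcal Cy+h)\,dt+Z\,dW,& z(T)=0,
\end{cases}\tag{2.1}
$$
and its adjoint is
$$
\begin{cases}
dp-A^*p\,dt=(-ap-bP+\mathcal Cq)\,dt+P\,dW,& p(T)=p_T,\\
dq+Aq\,dt=(aq+Bp)\,dt+(bq-\varepsilon P)\,dW,& q(0)=0.
\end{cases}\tag{2.2}
$$
The reduction follows [6]. We give the argument under the sole assumption (1.4).

**Proposition 2.1.** *Assume (1.4). For every $f$ there is a unique saddle point. It is given by $(\psi_1^\star,\psi_2^\star,v^\star)=(z/\delta_1,Z/\delta_2,-z|_{\mathcal D}/\beta)$, where $(y^f,z,Z)$ solves (2.1). For every $p_T\in L^2_{\mathcal F_T}(\Omega;H)$, system (2.2) has a unique solution, and*
$$
\mathbb E\langle y^f(T),p_T\rangle=\mathbb E\langle y_0,p(0)\rangle+\mathbb E\int_0^T\big(\langle f,p\rangle_{\mathcal O}+\langle h,q\rangle\big)\,dt.\tag{2.3}
$$

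*Proof.* For $w=(\psi_1,\psi_2,v)$, let $\Lambda w\in\mathbb L^2(V)$ solve (1.1) with $y_0=0$ and $f=0$. The first component is omitted if $\delta_1=\infty$. By Itô's formula, $\Lambda^*F=(z,Z,z|_{\mathcal D})$, where
$$dz-A^*z\,dt=(-az-bZ-F)\,dt+Z\,dW,\qquad z(T)=0.$$
Let $\mathcal S=\operatorname{diag}(-\delta_1,-\delta_2,\beta)$. The gradient of $\mathcal J_r$ in $w$ is $\mathcal Sw+\Lambda^*(\mathcal Cy-h)$, and its Hessian is $\mathcal M=\mathcal S+\Lambda^*\mathcal C\Lambda$. By symmetry and (1.4),
$$
\langle\mathcal Mw,(-\psi_1,-\psi_2,v)\rangle\ge\mathbb E\int_0^T\Big((1-\vartheta)(\delta_1\|\psi_1\|^2+\delta_2\|\psi_2\|^2)+\beta\|v\|_{\mathcal D}^2\Big)dt.
$$
Thus $\mathcal M$ is invertible by the Lax–Milgram lemma. The concave–convex functional $\mathcal J_r$ therefore has exactly one critical point, which is its saddle point. This gives (2.1).

Let $(p^0,P^0)$ solve the first equation of (2.2) with $q=0$. Setting $w=\mathcal S^{-1}(p,P,p|_{\mathcal D})$, we see that (2.2) is equivalent to $q=\Lambda w$ and $\mathcal Mw=(p^0,P^0,p^0|_{\mathcal D})$. Hence it is uniquely solvable. Itô's formula for $\langle y,p\rangle+\langle z,q\rangle$ gives (2.3). ∎

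## 3. A Carleman Estimate for Forward–Backward Pairs of Stochastic Fourth-Order Parabolic Equations

The set $\Gamma=\partial\mathcal O_d^2\cap(0,1)$ has at most $2N$ points. Fix an open interval $\omega\Subset(0,1)$ and a point $x_*\in\omega\setminus\Gamma$. Define
$$
\phi_0(x)=\frac{x^2}2+\frac12\sum_{\xi\in\Gamma}|x-\xi|-(N+2)|x-x_*|,
$$
$$
L=1+\max_{[0,1]}|\phi_0|,\qquad K=50L,\qquad\phi=\phi_0-K.
$$
Then $|\phi'|\le2N+3$ on $(0,1)$, and
$$
\phi'\ge1\ \text{on }(0,x_*),\qquad\phi'\le-1\ \text{on }(x_*,1),\qquad\phi''=1+\sum_{\xi\in\Gamma}\delta_\xi\ \text{ away from }x_*,\tag{3.1}
$$
where $\delta_\xi$ is the Dirac mass. For $\lambda\ge1$, put
$$
|u|_\lambda=\|e^{\lambda\phi}u\|,\qquad\|u\|_\lambda^2=\sum_{j=0}^2\lambda^{4-2j}|\partial^ju|_\lambda^2,
$$
$$
\|F\|_{\lambda,*}^2=\inf\Big\{\sum_{j=0}^2\lambda^{2j-4}|F^j|_\lambda^2:\ F=\sum_{j=0}^2\partial^jF^j,\ F^j\in H\Big\}.
$$
These are Hilbert norms on $H$, $V$ and $V'$. An additional subscript $E$ restricts the integration to $E$. Squared norms of pairs are summed over the components.

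In this section, $C$ and $c$ depend only on $\eta$ and $N$. Lower bounds on $\lambda$ may also depend on $\omega$, $x_*$ and $\Gamma$.

Mollifying $\phi$ at scale $1/\lambda$ gives a smooth weight $\theta$ with $c\theta\le e^{\lambda\phi}\le C\theta$ and $|\partial^j\theta|\le C\lambda^j\theta$ for $j=1,2$. Integration by parts gives $\lambda^2\|\theta u'\|^2\le\sigma\|\theta u''\|^2+C_\sigma\lambda^4\|\theta u\|^2$ for $u\in V$ and $\sigma>0$. Leibniz' rule then yields, for some $C_0=C_0(\eta,N)$,
$$
|\langle F,\theta^2u\rangle|\le C\|F\|_{\lambda,*}\|u\|_\lambda,\qquad
c\|u\|_\lambda^2\le\operatorname{Re}\langle\eta\partial^4u,\theta^2u\rangle+C_0\lambda^4\|\theta u\|^2\le C\|u\|_\lambda^2.\tag{3.2}
$$

We consider pairs $u=(u_1,u_2)\in\mathbb L^2(V)^2$ satisfying
$$
\begin{cases}
du_1=\big(\eta\partial^4u_1-\varepsilon\partial^2(\chi_2\partial^2u_2)+F_1\big)\,dt+U_1\,dW,\\
du_2=\big(-\eta\partial^4u_2+F_2\big)\,dt+U_2\,dW,
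\end{cases}\tag{3.3}
$$
with $F=(F_1,F_2)\in\mathbb L^2(V')^2$ and $U=(U_1,U_2)\in\mathbb L^2(H)^2$. No initial or terminal values are prescribed.

**Theorem 3.1.** *There are $\varepsilon_0\in(0,\eta]$ and $C>0$, depending only on $\eta$ and $N$, and $s_0>0$, depending also on $\omega,x_*,\Gamma,T$, such that the following holds. Assume $N=0$ or $\varepsilon\le\varepsilon_0$. Let $s\ge s_0$ and $\lambda=\lambda(t)=s/(t(T-t))$. Then every solution of (3.3) satisfies*
$$
\mathbb E\int_0^T\lambda^{-1}\big(\|u\|_\lambda^2+|U|_\lambda^2\big)\,dt\le C\,\mathbb E\int_0^T\big(\|F\|_{\lambda,*}^2+|U_1-U_2|_\lambda^2+\lambda^4|u|^2_{\lambda,\omega}\big)\,dt.\tag{3.4}
$$

**Remark 3.1.** In this normalization, the estimates for a single equation in [6] have $|U_i|_\lambda^2$ on the right-hand side. This is larger by a factor $\lambda$ than what the left-hand side can absorb, and it is the reason for the second leader. In (3.4) only $U_1-U_2$ appears on the right.

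### 3.1. A Skew-Adjoint Time Derivative

Extend the filtration by $\mathcal F_t=\mathcal F_0$ for $t<0$ and $\mathcal F_t=\mathcal F_T$ for $t>T$. Martingale integrands are always taken to vanish outside $(0,T)$. Let $\mathscr H=L^2_{\mathcal F}(\mathbb R;\mathbb C^2)$. Let $D(\mathcal L)$ consist of the pairs $(u_1,u_2)\in\mathscr H$ of continuous processes such that
$$du_1=u_1'\,dt+U\,dW,\qquad du_2=u_2'\,dt+U\,dW,$$
with $u_1',u_2',U\in L^2_{\mathcal F}(\mathbb R;\mathbb C)$. The integrand $U$ is the same in both equations. Set
$$\mathcal L(u_1,u_2)=(u_1',-u_2').$$

**Lemma 3.1.** *The operator $\mathcal L$ is skew-adjoint on $\mathscr H$.*

*Proof.* Let $u\in D(\mathcal L)$. By Itô's formula, $t\mapsto\mathbb E|u_i(t)|^2$ belongs to $W^{1,1}(\mathbb R)$. Its derivative has integral zero, so
$$2\operatorname{Re}\mathbb E\int_{\mathbb R}u_i'\,\overline{u_i}\,dt=-\mathbb E\int_{\mathbb R}|U|^2dt,\qquad i=1,2.$$
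Subtracting gives $\operatorname{Re}\langle\mathcal Lu,u\rangle_{\mathscr H}=0$. Thus $\mathcal L$ is skew-symmetric.

Let $g\in\mathscr H$, and define
$$u_1(t)=-\mathbb E\Big[\int_t^\infty e^{t-\sigma}g_1(\sigma)\,d\sigma\,\Big|\,\mathcal F_t\Big].$$
The martingale representation theorem, applied to $\int_0^\infty e^{-\sigma}g_1\,d\sigma$, gives $du_1=(u_1+g_1)\,dt+U\,dW$ with $U$ square integrable. With this $U$, define
$$u_2(t)=-\int_{-\infty}^te^{\sigma-t}g_2(\sigma)\,d\sigma+\int_{-\infty}^te^{\sigma-t}U(\sigma)\,dW(\sigma).$$
The inequalities of Jensen and Young and the Itô isometry give $u\in\mathscr H$. Hence $u\in D(\mathcal L)$ and $(\mathcal L-1)u=g$.

Exchanging the two components conjugates $\mathcal L$ to $-\mathcal L$, so $\mathcal L+1$ is onto as well. If $g=(\mathcal L-1)u$ is orthogonal to $D(\mathcal L)$, then $0=\operatorname{Re}\langle g,u\rangle_{\mathscr H}=-\|u\|^2_{\mathscr H}$, so $D(\mathcal L)$ is dense. The range criterion now shows that $i\mathcal L$ is self-adjoint. ∎

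### 3.2. A Deterministic Estimate

Let $\Gamma_\lambda=\{x\in(0,1):\operatorname{dist}(x,\Gamma)<1/\lambda\}$, and set
$$[u]_\lambda^2=\lambda^{-1}\|u\|_\lambda^2+\|u\|_{\lambda,\Gamma_\lambda}^2.$$
The second term carries no factor $\lambda^{-1}$. This gain comes from the corners of $\phi$, and it will absorb the errors caused by the jumps of $\chi_2$.

**Lemma 3.2.** *There is $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, all $\tau\in\mathbb R$ and all complex-valued $u\in V$,*
$$[u]_\lambda\le C\big(\|(\eta\partial^4-i\tau)u\|_{\lambda,*}+\lambda^2|u|_{\lambda,\omega}\big).\tag{3.5}$$

*Proof.* Write $F=(\eta\partial^4-i\tau)u=\sum_j\partial^jF^j$.

**Step 1. Functions supported on one side of $x_*$.** Suppose that $u$ and the $F^j$ have compact support in $[0,x_*)$. We work on $(0,x_*)$ and prove
$$[u]_\lambda\le C\sum_j\lambda^{j-2}|F^j|_\lambda.\tag{3.6}$$
Let $r_1,\dots,r_4$ be the roots of $\eta X^4=i\tau$, and let $r$ be their common modulus. Number them so that $\operatorname{Re}r_1,\operatorname{Re}r_2\le-r\sin(\pi/8)$ and $\operatorname{Re}r_3,\operatorname{Re}r_4\ge r\sin(\pi/8)$. Define
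$$I_lw(x)=-\int_x^{x_*}e^{r_l(x-x')}w(x')\,dx',\qquad\text{so that}\quad\partial I_l=1+r_lI_l.$$
Since $\phi'\ge1$, Young's inequality gives $|I_lw|_\lambda\le(\lambda+\operatorname{Re}r_l)^{-1}|w|_\lambda$ whenever $\lambda+\operatorname{Re}r_l>0$. Consequently
$$\lambda|I_lw|_\lambda+|\partial I_lw|_\lambda\le C|w|_\lambda\qquad\text{if } l\in\{3,4\}\text{ or } r\le\lambda/2.\tag{3.7}$$

Let $g=(\partial-r_1)(\partial-r_2)u$. Then $\eta(\partial-r_3)(\partial-r_4)g=F$, and $g$ vanishes near $x_*$. Therefore
$$\eta g=I_3I_4F^0+(\partial I_3)I_4F^1+(\partial I_3)(\partial I_4)F^2.$$
By (3.7), $|g|_\lambda$ is bounded by the right-hand side of (3.6). It remains to prove $[u]_\lambda\le C|g|_\lambda$. If $r\le\lambda/2$, this follows from $u=I_1I_2g$, (3.7) and the definition of $g$.

Let $r>\lambda/2$. Put $g_1=u'-r_2u$ and $g_2=u'-r_1u$. Both belong to $H_0^1(0,x_*)$, and $(\partial-r_l)g_l=g$ for $l=1,2$. Since $|r_1-r_2|=\sqrt2\,r$, we have pointwise
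$$\lambda^2|u|+\lambda|u'|+|u''|\le|g|+Cr(|g_1|+|g_2|).\tag{3.8}$$
Fix $l\in\{1,2\}$, and set $w=e^{\lambda\phi-ix\operatorname{Im}r_l}g_l$ and $m=\lambda\phi'+\operatorname{Re}r_l$. Integration by parts and (3.1) give
$$
|g|_\lambda^2=\|w'-mw\|^2=\|w'\|^2+\|mw\|^2+\lambda\|w\|^2+\lambda\sum_{\xi\in\Gamma,\ \xi<x_*}|w(\xi)|^2.
$$
For each such $\xi$,
$$\lambda^2\int_{|x-\xi|<1/\lambda}|w|^2dx\le C\big(\lambda|w(\xi)|^2+\|w'\|^2\big).$$
Since $r\le C(|m|+\lambda)$, we obtain $\lambda^{-1/2}r\|w\|+r\|w\|_{\Gamma_\lambda}\le C|g|_\lambda$. With (3.8), this proves (3.6). By reflection, (3.6) also holds for functions supported in $(x_*,1]$.

**Step 2. Patching.** Write $1=\zeta_-+\zeta_0+\zeta_+$ on $[0,1]$, with smooth functions valued in $[0,1]$ and compactly supported in $[0,x_*)$, $\omega$ and $(x_*,1]$ respectively. Let $\zeta$ be one of them. Since $[\partial^4,\zeta]$ has order three, Leibniz' rule gives $(\eta\partial^4-i\tau)(\zeta u)=\sum_j\partial^jF^j_\zeta$, where the $F^j_\zeta$ are supported in $\operatorname{supp}\zeta$ and
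$$\sum_j\lambda^{j-2}|F_\zeta^j|_\lambda\le(C+C_\zeta\lambda^{-1})\|F\|_{\lambda,*}+C_\zeta\lambda^{-1}\|u\|_\lambda.$$
We apply (3.6) to $\zeta_\pm u$. For $\zeta_0u$, we test the equation against $\theta^2\zeta_0u$ and take real parts, which removes $\tau$. By (3.2),
$$\|\zeta_0u\|_\lambda\le C\sum_j\lambda^{j-2}|F^j_{\zeta_0}|_\lambda+C\lambda^2|u|_{\lambda,\omega}.$$
Add the three estimates. Since $\lambda^{-1}\|u\|_\lambda\le\lambda^{-1/2}[u]_\lambda$, the commutator terms are absorbed for large $\lambda$. ∎

### 3.3. The Stochastic Estimate

We first keep $\lambda$ constant in time.

**Proposition 3.1.** *There is $\varepsilon_0=\varepsilon_0(\eta,N)\in(0,\eta]$ such that, if $N=0$ or $\varepsilon\le\varepsilon_0$, then (3.4) holds for every constant $\lambda\ge\lambda_0$ and every solution of (3.3) vanishing near $t=0$ and $t=T$.*

*Proof.* Extend all processes by zero to $t\in\mathbb R$. Time integrals in this proof are over $\mathbb R$. In the first three steps we prove
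$$
\mathbb E\int[u]_\lambda^2\,dt\le C\,\mathbb E\int\big(\|F\|_{\lambda,*}^2+|U_1-U_2|_\lambda^2+\lambda^4|u|_{\lambda,\omega}^2\big)\,dt.\tag{3.9}
$$

**Step 1. No coupling term, and $U_1=U_2$.** In this step $u$ may be any solution in $L^2_{\mathcal F}(\mathbb R;V)^2$, with $F\in L^2_{\mathcal F}(\mathbb R;V')^2$. Put $\Phi=(F_1,-F_2)$. For every real $\varphi\in V$, the pair $\langle u,\varphi\rangle$ belongs to $D(\mathcal L)$, and
$$\mathcal L\langle u,\varphi\rangle=\langle\eta\partial^4u+\Phi,\varphi\rangle.$$
By Lemma 3.1 and the spectral theorem, there is a unitary map from $\mathscr H$ onto a space $L^2(\Sigma)$ which turns $\mathcal L$ into multiplication by $i\tau(\sigma)$, with $\tau$ real. Tensoring with the identity gives unitary maps $w\mapsto\widehat w$ from $L^2_{\mathcal F}(\mathbb R;X)^2$ onto $L^2(\Sigma;X)$ for the complexified spaces $X=V,H,V'$. These maps commute with bounded operators acting in $x$ alone. In particular, they preserve the integrated squares of all the norms and seminorms in (3.5).

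Letting $\varphi$ run through a countable dense set, we get
$$(\eta\partial^4-i\tau(\sigma))\,\widehat u(\sigma)=-\widehat\Phi(\sigma)\qquad\text{for a.e. }\sigma\in\Sigma.$$
Squaring (3.5) and integrating over $\Sigma$ gives (3.9).

**Step 2. No coupling term, and general $U$.** Let $w$ solve the forward equation
$$dw=-(\eta\partial^4+C_0\lambda^4)w\,dt+(U_2-U_1)\,dW,\qquad w=0\ \text{ for }t\le0.$$
Itô's formula for $\|\theta w\|^2$ and (3.2) give
$$\mathbb E\int\|w\|_\lambda^2\,dt\le C\,\mathbb E\int|U_1-U_2|_\lambda^2\,dt.$$
The pair $(u_1,u_2-w)$ has equal martingale integrands, and its sources are $F_1$ and $F_2+C_0\lambda^4w$. Since $\|\lambda^4w\|_{\lambda,*}\le\lambda^2|w|_\lambda\le\|w\|_\lambda$ and $[w]_\lambda^2\le2\|w\|_\lambda^2$, Step 1 gives (3.9). This covers the case $N=0$.

**Step 3. The coupling term.** Let $\varepsilon\le\eta$. Choose a smooth function $\chi^\lambda$ with values in $[0,1]$, equal to $\chi_2$ outside $\Gamma_\lambda$, with $|\partial^j\chi^\lambda|\le C\lambda^j$ for $j=1,2$. Set
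$$\mu=\frac{\varepsilon\chi^\lambda}{2\eta-\varepsilon\chi^\lambda},\qquad\widetilde u_1=(1+\mu)u_1-\mu u_2.$$
Then $2\eta\mu=\varepsilon(1+\mu)\chi^\lambda$ and $|\partial^j\mu|\le C\varepsilon\lambda^j$ for $j\le2$. The derivatives of $\mu$ vanish outside $\Gamma_\lambda$. We have
$$d\widetilde u_1=\big(\eta\partial^4\widetilde u_1+(1+\mu)F_1-\mu F_2+\Xi\big)\,dt+\widetilde U_1\,dW,$$
where $\widetilde U_1-U_2=(1+\mu)(U_1-U_2)$ and, with primes denoting derivatives in $x$,
$$
\langle\Xi,\varphi\rangle=\int_0^1\Big\{\eta\big[u_1''(\mu\varphi)''-(\mu u_1)''\varphi''\big]+\eta\big[u_2''(\mu\varphi)''+(\mu u_2)''\varphi''\big]-\varepsilon\chi_2u_2''\big((1+\mu)\varphi\big)''\Big\}dx.
$$
The terms in which $\mu$ is not differentiated add up to $\varepsilon(1+\mu)(\chi^\lambda-\chi_2)u_2''\varphi''$. Thus the integrand is a sum of products $\partial^iu_l\,\partial^j\varphi$, with $i,j\le2$, whose coefficients vanish outside $\Gamma_\lambda$ and are bounded by $C\varepsilon\lambda^{4-i-j}$. It follows that
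$$\|\Xi\|_{\lambda,*}\le C\varepsilon\|u\|_{\lambda,\Gamma_\lambda}\le C\varepsilon[u]_\lambda.$$
Multiplication by $\mu$ or by $(1+\mu)^{\pm1}$ is bounded, uniformly in $\lambda$, for all our norms. Step 2, applied to $(\widetilde u_1,u_2)$, therefore gives (3.9) with the extra term $C\varepsilon^2\,\mathbb E\int[u]_\lambda^2dt$. This term is absorbed if $\varepsilon\le\varepsilon_0(\eta,N)$.

**Step 4. The martingale integrands.** Itô's formula for $\|\theta u_2\|^2$ and (3.2) give
$$
\mathbb E\int\|\theta U_2\|^2dt=2\,\mathbb E\int\langle\eta\partial^4u_2-F_2,\theta^2u_2\rangle\,dt\le C\,\mathbb E\int\big(\|u_2\|_\lambda^2+\|F_2\|^2_{\lambda,*}\big)\,dt.
$$
Divide by $\lambda$, write $U_1=U_2+(U_1-U_2)$, and use (3.9). ∎

*Proof of Theorem 3.1.* Choose $\zeta\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\zeta(\cdot-n)^2=1$, and set $\zeta_n(t)=\zeta(\lambda(t)-n)$. Take $s$ so large that $\lambda(t)\ge\lambda_0+1$.

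Each $\zeta_n$ has compact support in $(0,T)$. On this support $|\lambda(t)-n|\le1$, so the norms with parameters $\lambda(t)$ and $n$ are equivalent, uniformly in $n$ and $s$. The pair $\zeta_nu$ solves (3.3) with source $\zeta_nF+\zeta_n'u$ and integrand $\zeta_nU$. Apply Proposition 3.1 to it with parameter $n$, and sum over $n$. Since $\|u\|_{n,*}\le n^{-4}\|u\|_n$, we obtain (3.4) with the extra term
$$C\,\mathbb E\int_0^T|\lambda'|^2\lambda^{-8}\|u\|_\lambda^2\,dt.\tag{3.10}$$
All these integrals are finite because $\phi\le-1$. As $|\lambda'|\le Ts^{-1}\lambda^2$, the term (3.10) is absorbed for large $s$. ∎

## 4. Estimates for the Coupled Stochastic KS–KdV System

Assume (1.3), and that $N=0$ or $\varepsilon\le\varepsilon_0$. Take an open interval contained in $\mathcal O$ and in one of the sets $\mathcal O_d^j$. Shrinking it at most twice, we obtain an interval $\omega'\subset\mathcal O$ on which each $\chi_j$ is a constant $c_j\in\{0,1\}$, and these constants are not all zero. On $\omega'$, the operator $\mathcal C$ acts as
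$$c(\partial)=c_0-c_1\partial^2+c_2\partial^4.$$
Note that $c_2\varepsilon\le\eta$. We use the weight of Section 3 for an interval $\omega\Subset\omega'$ such that
$$8|\omega|^4\|b\|_\infty^2\le\eta.\tag{4.1}$$
For a solution of (2.2), put
$$
\mathsf e(t)=\mathbb E\big(\|p\|_V^2+\|q\|_V^2+\|P\|^2\big),\qquad\mathcal E(t)=\int_0^t\mathsf e(\sigma)\,d\sigma,\qquad\mathrm{Obs}=\mathbb E\int_0^T\|p\|_{\mathcal O}^2\,dt.
$$
From now on, constants may depend on all the parameters of the problem, but not on $p_T$.

**Lemma 4.1.** *One can fix $s$ so that, with $\lambda=s/(t(T-t))$,*
$$
\int_0^Te^{-2(K+L)\lambda}\,\mathsf e\,dt\le C\,\mathrm{Obs}+C\,\mathbb E\int_0^Te^{-2(K-L)\lambda}\|q\|_\omega^2\,dt.\tag{4.2}
$$

*Proof.* The pair $u=(p,-\delta_2q)$ solves (3.3) with $U_1=P$, $U_2=P+bu_2$ and
$$
F_1=(-\partial^3+k\partial^2-a)p-bP+\chi_0q-\partial(\chi_1\partial q),\qquad F_2=(-\partial^3-k\partial^2+a)u_2-\delta_2Bp.
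$$
By the definition of the norms,
$$\|F\|_{\lambda,*}+|U_1-U_2|_\lambda\le C\lambda^{-1}\big(\|u\|_\lambda+|U|_\lambda\big),\tag{4.3}$$
with $C$ independent of $s$. For large $s$, the first two terms on the right of (3.4) are therefore absorbed. Since $-K-L+1\le\phi\le-K+L-1$, estimate (4.2) follows. ∎

It remains to estimate $q$ on $\omega$. The first equation of (2.2) sees only $c(\partial)q$, and it sees it together with the unobserved term $bP$. The next lemma deals with both difficulties.

**Lemma 4.2.** *There are $C,R_0\ge1$ such that, for $0<t_1<t_2\le T$ and $R\ge R_0$,*
$$\mathbb E\int_0^{t_1}\|q\|_\omega^2\,dt\le\frac C{t_2-t_1}\big(R^{-1/2}\mathcal E(t_2)+R^9\,\mathrm{Obs}\big).\tag{4.4}$$

*Proof.* Let $\gamma(t)=e^{-\nu t}(t_2-t)$, where $\nu\ge1$ is fixed in Step 4. The constants $C$ may depend on $\nu$. Write
$$
\mathbb E_\gamma[g]=\mathbb E\int_0^{t_2}\gamma g\,dt,\qquad X=\mathbb E_\gamma\|q\|_\omega^2,\qquad\mathcal E=\mathcal E(t_2),\qquad\mathcal R=R^{-1/2}\mathcal E+R^9\,\mathrm{Obs}.
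$$
It suffices to prove $X\le C\mathcal R$. By Young's inequality,
$$R^4(\mathrm{Obs}\cdot\mathcal E)^{1/2}+R\,\mathrm{Obs}^{1/4}\mathcal E^{3/4}\le2\mathcal R.\tag{4.5}$$
Let $p',q'$ denote the drifts of $p,q$, and let $Q=bq-\varepsilon P$. Then
$$\mathbb E\int_0^{t_2}\big(\|p'\|_{V'}^2+\|q'\|_{V'}^2+\|Q\|^2\big)\,dt\le C\mathcal E.$$

**Step 1. A mollified estimate for $P$.** Let $J$ be the convolution in $x$ with a standard even mollifier at scale $1/R$, where $1/R_0<\operatorname{dist}(\omega,\partial\omega')$. We use the elementary bounds
$$
\|Jg\|_\omega\le CR^2\|g\|_{V'},\qquad\|JA^*g\|_\omega\le CR^4\|g\|_{\mathcal O},\qquad\|Jg-g\|_\omega\le CR^{-1}\|g\|_V,
$$
$$\|(1-J)(\chi_\omega g)\|\le CR^{-1/2}\|g\|_{H^1(\omega)}.\tag{4.6}$$
Apply Itô's formula to $\gamma\|Jp\|_\omega^2$. The term at $t=0$ has a favorable sign, so
$$
\mathbb E_\gamma\|JP\|_\omega^2\le C\,\mathbb E\int_0^{t_2}\big(\|p\|_{\mathcal O}^2+R^2\|p\|_{\mathcal O}\|p'\|_{V'}\big)\,dt\le CR^2(\mathrm{Obs}\cdot\mathcal E)^{1/2}.
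$$
By (4.5),
$$\big(\mathcal E\cdot\mathbb E_\gamma\|JP\|_\omega^2\big)^{1/2}\le C\mathcal R.\tag{4.7}$$

**Step 2. Removal of the mollifier.** The process $\widetilde p=p+c_2q/(2\eta)$ has martingale integrand
$$\widetilde P=\Big(1-\frac{c_2\varepsilon}{2\eta}\Big)P+\frac{c_2}{2\eta}\,bq.$$
On $\omega'$, the fourth-order part of its drift is $\eta\partial^4\widetilde p$. Take $\zeta\in C_c^\infty(\omega')$ equal to $1$ on $\omega$, and set $w=\zeta\widetilde p$. Then, on the real line,
$$dw=(\eta\partial^4w+F)\,dt+\zeta\widetilde P\,dW,\qquad\mathbb E\int_0^{t_2}\|F\|^2_{H^{-1}(\mathbb R)}dt\le C\mathcal E.$$
Take the Fourier transform in $x$, and apply Itô's formula to $\gamma|\widehat w(\xi)|^2$. This gives
$$
\mathbb E_\gamma\Big[\big|\widehat{\zeta\widetilde P}\big|^2+2\eta\xi^4|\widehat w|^2\Big]\le\mathbb E\int_0^{t_2}|\gamma'||\widehat w|^2dt+2\,\mathbb E_\gamma\big[|\widehat F||\widehat w|\big].
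$$
Use $2|\widehat F||\widehat w|\le\eta(1+\xi^4)|\widehat w|^2+\eta^{-1}(1+\xi^4)^{-1}|\widehat F|^2$, multiply by $1+\xi^2$, and integrate in $\xi$. We obtain $\mathbb E_\gamma\|\widetilde P\|^2_{H^1(\omega)}\le C\mathcal E$. Since
$$\langle P,\widetilde P\rangle_\omega=\langle JP,\widetilde P\rangle_\omega+\langle P,(1-J)(\chi_\omega\widetilde P)\rangle,$$
estimates (4.6) and (4.7) give $\mathbb E_\gamma\langle P,\widetilde P\rangle_\omega\le C\mathcal R$. On the other hand, $c_2\varepsilon\le\eta$ implies
$$\langle P,\widetilde P\rangle_\omega\ge\frac14\|P\|_\omega^2-\frac{c_2\|b\|_\infty^2}{4\eta^2}\|q\|_\omega^2.$$
Therefore
$$\mathbb E_\gamma\|P\|_\omega^2\le c_2\eta^{-2}\|b\|_\infty^2\,X+C\mathcal R.\tag{4.8}$$

**Step 3. Estimate of $q$ modulo the kernel of $c(\partial)$.** Let $\Pi$ be the orthogonal projection of $L^2(\omega)$ onto the finite-dimensional space $\ker c(\partial)$. For $g\in L^2(\omega)$, let $\mathcal Tg$ solve $c(\partial)\mathcal Tg=(1-\Pi)g$ with zero Cauchy data at the left endpoint of $\omega$. If $c(\partial)=1$, this means $\Pi=0$ and $\mathcal T=1$.

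Since $(1-\Pi)g$ is orthogonal to the kernel, Green's formula shows that the Cauchy data of $\mathcal Tg$ also vanish at the right endpoint. Hence, for $g$ smooth on $\overline\omega$,
$$\langle c(\partial)g,\mathcal Tg\rangle_\omega=\|(1-\Pi)g\|_\omega^2.$$
The operator $\mathcal T$ is bounded on $L^2(\omega)$ and on $H^1(\omega)$. If $c_2=1$, then $\|\partial^2\mathcal Tg\|_\omega^2\le\|g\|_\omega\|\mathcal Tg\|_\omega$. By Poincaré's inequality, its norm on $L^2(\omega)$ then satisfies $\|\mathcal T\|\le|\omega|^4$.

The process $\gamma\langle Jp,\mathcal TJq\rangle_\omega$ vanishes at $t=0$ and at $t=t_2$. Itô's formula gives
$$
\begin{aligned}
\mathbb E_\gamma\|(1-\Pi)Jq\|_\omega^2={}&\mathbb E_\gamma\langle J(bP),\mathcal TJq\rangle_\omega-\mathbb E\int_0^{t_2}\gamma'\langle Jp,\mathcal TJq\rangle_\omega\,dt\\
&-\mathbb E_\gamma\big[\langle J(A^*p-ap),\mathcal TJq\rangle_\omega+\langle Jp,\mathcal TJq'\rangle_\omega+\langle JP,\mathcal TJQ\rangle_\omega\big].
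\end{aligned}
$$
By (4.5) and (4.7), all terms on the right except the first are bounded by $C\mathcal R$. In the first term and on the left-hand side, the bounds of Step 1 allow us to remove $J$ with an error $CR^{-1/2}\mathcal E$. Thus
$$\mathbb E_\gamma\|(1-\Pi)q\|_\omega^2\le\|b\|_\infty\|\mathcal T\|\big(X\cdot\mathbb E_\gamma\|P\|_\omega^2\big)^{1/2}+C\mathcal R.$$
Using (4.8), Young's inequality and (4.1), we get
$$\mathbb E_\gamma\|(1-\Pi)q\|_\omega^2\le\Big(\frac{c_2\|b\|_\infty^2\|\mathcal T\|}{\eta}+\frac18\Big)X+C\mathcal R\le\frac X4+C\mathcal R.\tag{4.9}$$

**Step 4. The component in the kernel.** Let $(e_i)$ be an orthonormal basis of $\ker c(\partial)$. Choose $\varphi_i\in C_c^\infty(\omega)$ with $\sum_i\|e_i-\varphi_i\|_\omega^2\le1/8$, and put $m_i=\langle q,\varphi_i\rangle$. Then
$$\|\Pi q\|_\omega^2\le2\sum_im_i^2+\tfrac14\|q\|_\omega^2.$$
The process $m_i$, its drift and its martingale integrand are bounded by a constant times $\|q\|_\omega+\|p\|_\omega+\|P\|_\omega$. Also $m_i(0)=0$ and $\gamma'\le-\nu\gamma$. Itô's formula for $\gamma m_i^2$ and (4.8) give
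$$\nu\sum_i\mathbb E_\gamma[m_i^2]\le C_1X+C\mathcal R,$$
where $C_1$ does not depend on $\nu$. Fix $\nu\ge8C_1$. Then $\mathbb E_\gamma\|\Pi q\|^2_\omega\le X/2+C\mathcal R$. Adding (4.9) gives $X\le\frac34X+C\mathcal R$, as required. ∎

## 5. Proof of the Main Results

### 5.1. The KS–KdV Equation

Let $\lambda$ be as in Lemma 4.1, and put $\overline\lambda(t)=\lambda(\max\{t,T/2\})$.

**Proposition 5.1 (Observability).** *There is $\delta_*=\delta_*(\eta,N)$, equal to zero if $N=0$, such that under (1.3) and for $\delta_2>\delta_*$, every solution of (2.2) satisfies*
$$\mathcal I:=\mathbb E\|p(0)\|^2+\int_0^Te^{-2(K+L)\overline\lambda}\,\mathsf e\,dt\le C\,\mathbb E\int_0^T\|p\|_{\mathcal O}^2\,dt.\tag{5.1}$$

*Proof.* **Step 1. Small times.** For $t_1>0$, set
$$
Y_p=\sup_{t\le t_1}\mathbb E\|p\|^2+\mathbb E\int_0^{t_1}(\|p\|_V^2+\|P\|^2)\,dt,\qquad Y_q=\sup_{t\le t_1}\mathbb E\|q\|^2+\mathbb E\int_0^{t_1}\|q\|_V^2\,dt.
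$$
Let $\iota=\min\{N,1\}$. We have $\|\mathcal Cq\|_{V'}\le\iota\|q\|_V+2\|q_x\|$. Moreover, $\|q_x\|^2\le\|q\|\|q\|_V$ gives $\mathbb E\int_0^{t_1}\|q_x\|^2dt\le t_1^{1/2}Y_q$.

Take $t_1$ so small that the Gronwall factors in the energy estimates for the two equations of (2.2) are at most $2$. These estimates then read
$$
Y_p\le C_\eta\big(\mathbb E\|p(t_1)\|^2+(\iota+t_1^{1/2})Y_q\big),\qquad Y_q\le C_\eta(\varepsilon^2+Ct_1)\,Y_p,
$$
where $C_\eta$ depends only on $\eta$. For $N\ge1$, define $\delta_*=\max\{1/\varepsilon_0,2C_\eta\}$. In all cases $C_\eta^2\iota\varepsilon^2\le1/4$. Hence there is $t_0\in(0,T/2)$ such that $Y_p+Y_q\le C\,\mathbb E\|p(t_1)\|^2$ for all $t_1\le t_0$. Averaging over $t_1\in(t_0/2,t_0)$ gives
$$\mathbb E\|p(0)\|^2+\mathcal E(t_0/2)\le C\int_{t_0/2}^{t_0}\mathsf e\,dt.$$
Since $\lambda$ is bounded on $[t_0/2,T/2]$, Lemma 4.1 yields
$$\mathcal I\le C\,\mathrm{Obs}+C\,\mathbb E\int_0^Te^{-2(K-L)\lambda}\|q\|_\omega^2\,dt.\tag{5.2}$$

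**Step 2. Elimination of the local term.** For each integer $n>\lambda(T/2)$, let $T_n\in(T/2,T)$ satisfy $\lambda(T_n)=n$. Then
$$T_{n+1}-T_n\ge cn^{-2},\qquad\mathcal E(T_{n+1})\le Ce^{2(K+L)n}\,\mathcal I.$$
If $n-1\le\lambda(t)<n$, then $t<T_n$. So the last term of (5.2) is at most
$$C\sum_ne^{-2(K-L)n}\,\mathbb E\int_0^{T_n}\|q\|_\omega^2\,dt.$$
Apply Lemma 4.2 with $(t_1,t_2)=(T_n,T_{n+1})$ and $R=R_1e^{(8L+2)n}$, where $R_1\ge R_0$. Since $K=50L$, we obtain
$$
\mathcal I\le C\,\mathrm{Obs}+CR_1^{-1/2}\,\mathcal I\sum_nn^2e^{-n}+CR_1^9\,\mathrm{Obs}\sum_nn^2e^{(18-26L)n}.
$$
Both series converge, because $L\ge1$. As $\mathcal I$ is finite, a large choice of $R_1$ proves (5.1). ∎

*Proof of Theorem 1.1.* The saddle point is given by Proposition 2.1. Since $\overline\lambda(t)\le4s/(T(T-t))$, we have $\rho^{-1}\le e^{-(K+L)\overline\lambda}$ for large $C_T$. Let $M^2$ denote the expression in parentheses in (1.5). Recall that $\langle h,q\rangle=\sum_j\langle y_d^j,\partial^jq\rangle_{\mathcal O_d^j}$. By (5.1),
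$$\Big|\mathbb E\langle y_0,p(0)\rangle+\mathbb E\int_0^T\langle h,q\rangle\,dt\Big|\le CM\,\mathrm{Obs}^{1/2}.$$
Thus the expression inside the modulus is a well-defined bounded linear functional of $p|_{\mathcal O}$. By the Hahn–Banach and Riesz theorems, it equals $-\mathbb E\int_0^T\langle f,p\rangle_{\mathcal O}\,dt$ for some $f\in\mathbb L^2(L^2(\mathcal O))$ of norm at most $CM$.

Identity (2.3) gives $\mathbb E\langle y^f(T),p_T\rangle=0$ for every $p_T$, so $y^f(T)=0$ a.s. The leaders with this property form a nonempty closed affine subspace. It has a unique element of least norm, which satisfies (1.5) after increasing $C_T$. This proves (i).

For (ii), let $p_T$ be orthogonal to $y^f(T)-y^0(T)$ for all $f$. By (2.3), $\mathrm{Obs}=0$. By (5.1), $p=0$ on $(0,T)$, and hence $p_T=0$ by continuity. ∎

### 5.2. The Heat Equation

Now let $H=L^2(G)$, $V=H_0^1(G)$, $A=-\Delta$ and $\mathcal C=\chi_0$. Let $\omega\Subset\omega'\subset\mathcal O\cap\mathcal O_d^0$ be balls. We use the Carleman estimate of Fursikov and Imanuvilov [7, Chapter I] in the following form, where $\ell(\sigma)=1/(4\sigma(1-\sigma))$.

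**Lemma 5.1 ([7]).** *There are a positive function $\varphi\in C^2(\overline G)$ and constants $C,\lambda_0\ge1$ such that, for $\lambda\ge\lambda_0$ and $w\in H^1(0,1;H)\cap L^2(0,1;H^2(G)\cap V)$,*
$$
\int_0^1\!\!\int_Ge^{-2\lambda\varphi\ell}\big(\lambda^3\ell^3|w|^2+\lambda\ell|\nabla w|^2\big)dx\,d\sigma\le C\int_0^1\!\!\int_Ge^{-2\lambda\varphi\ell}\big(|w_\sigma+\Delta w|^2+\lambda^3\ell^3|w|^2\chi_\omega\big)dx\,d\sigma.
$$

*Proof of Theorem 1.2.* Proposition 2.1 holds with the same proof. Set $\phi_0=-\varphi$, and define $L$, $K$, $\phi$ and $|\cdot|_\lambda$ as in Section 3. The other norms are now
$$\|u\|_\lambda^2=\lambda^2|u|_\lambda^2+|\nabla u|_\lambda^2,\qquad\|F\|_{\lambda,*}=\lambda^{-1}|F|_\lambda,\qquad[u]_\lambda=\lambda^{-1/2}\|u\|_\lambda,$$
and all sources take values in $H$.

**Step 1. The deterministic estimate.** Apply Lemma 5.1 to $w=e^{i\tau\sigma}u(x)$. By Laplace's method, for $j=0,1,3$ the integral $\int_0^1\ell^je^{-2\lambda\varphi(x)\ell}d\sigma$ is comparable to $\lambda^{-1/2}e^{-2\lambda\varphi(x)}$, uniformly in $x$ and $\lambda\ge1$. Hence, for $\lambda\ge\lambda_0$ and all $\tau\in\mathbb R$,
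$$[u]_\lambda\le C\big(\|(-\Delta-i\tau)u\|_{\lambda,*}+\lambda|u|_{\lambda,\omega}\big).$$
By elliptic regularity, this holds for all $u\in V$ with $\Delta u\in H$. It replaces Lemma 3.2.

**Step 2. The Carleman estimate.** In (3.2)–(3.4), replace $\eta\partial^4$ by $-\Delta$ and $\lambda^4$ by $\lambda^2$, and drop the coupling term. Then (3.2) holds with $\theta=e^{\lambda\phi}$. Steps 1, 2 and 4 of Proposition 3.1 apply with the same replacements.

In the proof of Theorem 3.1, take $\lambda(t)=s\,(t(T-t))^{-2}$, so that $|\lambda'|\le2Ts^{-1/2}\lambda^{3/2}$. The extra term (3.10) becomes
$$C\,\mathbb E\int_0^T|\lambda'|^2\lambda^{-4}\|u\|_\lambda^2\,dt\le\frac{CT^2}s\,\mathbb E\int_0^T\lambda^{-1}\|u\|_\lambda^2\,dt,$$
which is absorbed for large $s$.

For $u=(p,-\delta_2q)$ we have $F_1=-ap-bP+\chi_0q$, $F_2=au_2-\delta_2Bp$ and $U_2-U_1=bu_2$. Thus (4.3) holds, and so does (4.2).

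**Step 3. Observability.** The proof of Lemma 4.2 applies with $c(\partial)=1$, $c_2=0$, $\Pi=0$ and $\mathcal T=1$. In its second step, $F$ now takes values in $L^2(\mathbb R^d)$, and $|\xi|^2$ replaces $\eta\xi^4$. We use
$$2|\widehat F||\widehat w|\le(1+|\xi|^2)|\widehat w|^2+(1+|\xi|^2)^{-1}|\widehat F|^2,$$
which again gives $\mathbb E_\gamma\|P\|^2_{H^1(\omega)}\le C\mathcal E$.

In Proposition 5.1, Step 1 applies with $\iota=0$, because $\|\mathcal Cq\|_{V'}\le C\|q\|$. Step 2 is unchanged. This proves (5.1), now with $\overline\lambda(t)\le C/(T-t)^2$. The duality argument used for Theorem 1.1 completes the proof. ∎
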